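\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newtheorem{Problem}{Problem}
\newtheorem{Fact}{Fact}
\newcommand{\cnp}{\textbf{NP}}
\newcommand{\sigp}{\ensuremath{\Sigma_2^p}}
\newcommand{\QED}{\hfill\rule{2mm}{2mm}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Had}{\mathrm{Had}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bias}{\mathrm{bias}}

\begin{document}

\title{Passing an Intersectional Fairness Audit:\\
A Square-Root Threshold for Sufficiently Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Passing an Intersectional Fairness Audit}
\institute{}
\maketitle

\begin{abstract}
Davidson and Ravi audit a division of $n$ people into classes by searching
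all disjunctions of $m$ protected attributes for one that is
under-represented. They show that this search is \cnp-complete and argue
that the audit is therefore hard to side-step. We ask how fair a division
can be built by someone who can run such audits, that is, who has an \cnp{}
oracle. A lottery gets every group's count in every class right to within
$\sqrt{2nm}$ people, and with the oracle one can come within a factor
$2\sqrt n$ of the best possible error. We prove that both exponents are
optimal at once. Fix $0<\theta\le1$ and $0<\varepsilon<1/2$, and let the
number of equal-sized classes be a sufficiently large constant. For
$m\le n^\theta$ it is \sigp-hard, under randomized reductions, to tell
whether the best error is at most $n^{\theta/2}$ or at least
$n^{(1+\theta)/2-\varepsilon}$. More generally, for sufficiently many
classes and apart from boundary cases, we classify every polynomial gap as
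trivial, as \cnp-hard but solvable with the oracle, or as \sigp-complete
under randomized reductions.

\keywords{Auditing \and Fairness \and Discrepancy \and
Approximation \and Polynomial Hierarchy}
\end{abstract}

\section{Introduction and Motivation}

Work on fairness in clustering has studied how to construct fair classes
\cite{CKLV}, how to modify given classes so that they become fair
\cite{DR20}, and how to audit classes produced by someone else
\cite{DR22}. An audit can be much more demanding than the usual
constructions. The audit of Davidson and Ravi \cite{DR22} takes $K$
classes and $m$ binary protected status variables (PSVs), and uses integer
programming to examine all $2^m$ groups defined by disjunctions of PSVs.

A central message of \cite{DR22} is that this audit resists manipulation.
Detecting unfairness is \cnp-complete, and the authors argue that it must
then also be hard to rearrange the classes so that they pass, even for
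someone who is told why they failed. But the audit is only useful if
someone can solve its integer programs, and the audited party can use the
same solver. \cnp-completeness says nothing about what such a party can
do. We model it as a polynomial time algorithm with an \cnp{} oracle, and
we let it reassign as many people as it likes, provided the class sizes
stay fixed.

We measure the unfairness of a division by the largest number of people by
which some group's count in some class differs from its proportional
share. Let $\OPT$ be the least unfairness of any division with the
prescribed class sizes. The paper makes the following contributions.

\begin{enumerate}[leftmargin=*,noitemsep,topsep=0pt]
\item Two upper bounds follow from standard tools. A lottery has
unfairness at most $\sqrt{2nm}$ with probability at least $0.9$, and an
algorithm with an \cnp{} oracle achieves $2\sqrt n\cdot\OPT$
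(Section~\ref{sec:upper}).

\item Our main result is that these bounds give the right exponents when
the number of equal-sized classes is a sufficiently large constant. Unless
the polynomial hierarchy collapses, no algorithm with an \cnp{} oracle
improves the smaller of them by a factor $n^\varepsilon$ in the worst case
(Theorem~\ref{thm:main} and Table~\ref{tab:phases}). Under the same
assumption, passing the audit is strictly harder than carrying it out.

\item The inapproximability also holds for two classes of suitable
prescribed sizes, which may be arbitrarily close to equal in ratio
(Corollary~\ref{cor:main}). We do not prove it for two exactly equal
classes.

\item The main new tool is a construction that merges separate audits into
one without letting intersections of their groups create much unfairness
(Lemma~\ref{lem:merge}).
\end{enumerate}

\smallskip\noindent
\textbf{Organization.}~Section~\ref{sec:overview} outlines the ideas and
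Section~\ref{sec:form} defines the problem. Sections~\ref{sec:upper}
and~\ref{sec:lower} state the upper and lower bounds. Related work and
conclusions follow. All proofs are in the supplement.

\section{High Level Overview of the Approach}\label{sec:overview}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|p{2.75in}|}
\hline
\textbf{Range of exponents} & \textbf{Complexity}\\ \hline
$b>\frac{1+\theta}2$ & Trivial for large $n$: a lottery is fair enough.\\ \hline
$a+\frac12<b<\frac{1+\theta}2$ & \cnp-hard, but solvable in polynomial
time with an \cnp{} oracle.\\ \hline
$b<\min\{a+\frac12,\frac{1+\theta}2\}$ & \sigp-complete under randomized
reductions.\\ \hline
\end{tabular}
\smallskip
\caption{Distinguishing $\OPT\le n^a$ from $\OPT\ge n^b$ when
$m\le n^\theta$, for $0<\theta\le1$ and $0<a<b$. The hardness statements
are for $K\ge K_0(\theta,a,b)$ classes of equal size.}
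\label{tab:phases}
\end{table}

\noindent
\textbf{Where the square root comes from.}
The unfairness of a class is a seminorm of a vector in $\mathbb R^n$.
Every such seminorm is within a factor $\sqrt n$ of the square root of a
quadratic form \cite{John}. An \cnp{} oracle can find a form that is
nearly this good, and can then minimize it. The lower bound shows that
essentially nothing better is possible.

\smallskip\noindent
\textbf{The reduction.}
We reduce from the question whether some $X$ makes a formula $\Phi(X,Y)$
false for every $Y$. A fair division has to encode a value of $X$. Some
groups check that the encoding is consistent. Others correspond to values
of $Y$, and are badly balanced when $\Phi(X,Y)$ is true.

\smallskip\noindent
\textbf{The main obstacle.}
The audit also examines all combinations of these groups. Two checks that
are both balanced may overlap in a badly balanced set. Shrinking each
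check to a fraction $p$ of the population shrinks an overlap to about
$p^2$, which is far too weak for a tight bound. We instead replace each
unknown of the encoding by a constant-size crowd of people, and read its
value through several labels. Any small set of labels that mixes different
kinds of checks is \emph{exactly} balanced on the crowd. Any large set of
labels singles out very few people.

\smallskip\noindent
\textbf{Why the number of classes matters.}
A division could try to give every crowd the value zero, which passes all
checks. We exclude this by fixing certain values modulo $K$. The argument
needs $K$ to exceed a constant that depends on the crowd.

\section{A Formulation for Fair Division into Classes}\label{sec:form}

A \textbf{population} consists of $n$ people, each with values for
$m\ge1$ binary PSVs. For a set $\vecx$ of PSVs, $\cov(\vecx)$ is the set
of people for whom at least one PSV in $\vecx$ has the value 1.

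\begin{definition}
The \textbf{deviation} of a set $C$ of people is
\[
\dev(C)=\max_{\vecx}\ \Bigl|\,|C\cap\cov(\vecx)|-\frac{|C|}{n}\,|\cov(\vecx)|\,\Bigr|.
\]
The \textbf{unfairness} of a partition $\Pi=(C_1,\dots,C_K)$ is
$\unf(\Pi)=\max_i\dev(C_i)$.
\end{definition}

\begin{Problem}\label{prob:fd}
\textbf{Fair Division into Classes.}~Given a population and positive
integers $n_1,\dots,n_K$ with sum $n$, find a partition with $|C_i|=n_i$
whose unfairness is as small as possible. The minimum is denoted by $\OPT$.
\end{Problem}

\begin{Problem}
\textbf{Gap version}, $\mathrm{Gap}_K(\theta,a,b)$.~Given a population
with $m\le n^\theta$ and $K$ dividing $n$, and with all class sizes equal
to $n/K$, answer yes if $\OPT\le n^a$ and no if $\OPT\ge n^b$.
\end{Problem}

\noindent\textbf{Notes:}
\begin{enumerate}[leftmargin=*,noitemsep,topsep=2pt]
\item For equal classes, let $d_i=|\cov(\vecx)|/K-|C_i\cap\cov(\vecx)|$.
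These numbers sum to zero. The count-based test in Table~1 of \cite{DR22}
uses
\[
P(\vecx\mid\neg C_i)-P(\vecx\mid C_i)=\frac{K^2}{(K-1)n}\,d_i,
\]
and $\max_{\vecx,i}d_i$ lies between $\unf(\Pi)/(K-1)$ and $\unf(\Pi)$.

\item For equal classes and utilities in $[0,1]$, the utility weighted
test of \cite{DR22} finds the gap $\max_\vecx\sum_i\max(d_i,0)$. This lies
between $\unf(\Pi)$ and $(K-1)\unf(\Pi)$. So for fixed $K$ our exponents
apply to both tests.

\item A set and its complement have opposite errors in any class. Hence
the deviation is unchanged if disjunctions are replaced by conjunctions of
negated PSVs.

\item The gap version is in \sigp: guess a partition and check all $\vecx$.
\end{enumerate}

\section{Two Ways to Pass the Audit}\label{sec:upper}

Both results of this section hold for any number of classes of any sizes.

\begin{proposition}\label{pro:lottery}
A uniformly random partition with the prescribed class sizes has
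unfairness at most $\sqrt{2nm}$ with probability at least $0.9$.
\end{proposition}

\begin{theorem}\label{thm:upper}
A deterministic polynomial time algorithm with an \cnp{} oracle finds a
partition with the prescribed class sizes and unfairness at most
$2\sqrt n\cdot\OPT$.
\end{theorem}

\noindent\textbf{Proofs:}~See supplement.

\smallskip
The detection problem of \cite{DR22} is \cnp-complete, so a solver for it
on arbitrary inputs can serve as the oracle.

\section{Computational Intractability}\label{sec:lower}

\begin{theorem}\label{thm:main}
Fix $0<\theta\le1$ and $0<a<b<(1+\theta)/2$. There is a $K_0$ such that
the following hold for every fixed $K\ge K_0$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $\mathrm{Gap}_K(\theta,a,b)$ is \cnp-hard.
\item If $b<a+1/2$, then $\mathrm{Gap}_K(\theta,a,b)$ is \sigp-hard under
randomized polynomial time reductions that succeed with probability at
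least $0.9$.
\end{enumerate}
In the no-instances produced, $\dev(C)\ge n^b$ for every set $C$ of size
$\kappa n/K$ with $1\le\kappa<K$ and $\kappa$ coprime to $K$.
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $0<\theta\le1$ and $0<\varepsilon<1/2$, and let $K$ be a sufficiently
large constant. Consider Problem~\ref{prob:fd} with $m\le n^\theta$ and
either $K$ equal classes, or two classes of sizes $\kappa n/K$ and
$(K-\kappa)n/K$ with $\kappa$ coprime to $K$. Unless the polynomial
hierarchy collapses, no bounded-error polynomial time algorithm with an
\cnp{} oracle achieves unfairness at most $n^{(1+\theta)/2-\varepsilon}$
whenever $\OPT\le n^{\theta/2}$. In particular, none has approximation
ratio $n^{1/2-\varepsilon}$.
\end{corollary}

The corollary covers every method that runs in polynomial time apart from
solving polynomially many integer linear programs of polynomial size. The
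proof goes through an intermediate problem about integer vectors.

\begin{definition}\label{def:system}
Let $t_0\ge1$, let $Q\ge3t_0$ be a power of two, and identify
$[3t_0]$ with a subset of the field $\mathbb F_Q$. A \textbf{test system}
with parameters $(Q,t_0)$ consists of:
\begin{itemize}[noitemsep,topsep=2pt]
\item a set $V$ of unknowns, each with a residue $\rho_v\in\{0,1\}$;
\item an integer matrix $M$ with columns indexed by $V$, whose rows are
named by distinct polynomials over $\mathbb F_Q$ of degree less than $t_0$;
\item $m_0$ Boolean variables $\xi$, called switches, and for each row $r$
a polynomial $\tau_r(\xi)$ given as a list of monomials with signs $\pm1$.
\end{itemize}
A \textbf{slice} is the set of rows whose names take prescribed values on
a (possibly empty) subset of $[3t_0]$. For $y\in\mathbb Z^V$ put
\[
\|y\|=\max_{\xi}\Bigl|\sum_r\tau_r(\xi)(My)_r\Bigr|,\qquad
\|y\|_*=\max_{\xi,\ \text{slices }H}\Bigl|\sum_{r\in H}\tau_r(\xi)(My)_r\Bigr|.
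\]
Expand the first sum into \textbf{terms} $\pm y_v\cdot(\text{monomial})$,
writing $M_{rv}y_v$ as $|M_{rv}|$ copies of $\pm y_v$. The system has
\textbf{width} $\Lambda$ if each row and each unknown has at most
$\Lambda$ terms.

A vector $z\in\mathbb Z^V$ is \textbf{$K$-honest} if $|z_v|\le K$ and
$z_v\equiv\rho_v\pmod K$ for all $v$. A vector $y\in\mathbb Z^V$ is
\textbf{$R$-admissible} if $|y_v|\le R$ for all $v$ and $y_v\ne0$ whenever
$\rho_v=1$.
\end{definition}

The first lemma turns any test system into a population.

\begin{lemma}\label{lem:merge}
For every $t_0$ there is a $K_0$, and for every $K\ge K_0$ there are
integers $R$ and $c_0$, with the following property. From a test system
with parameters $(Q,t_0)$, width $\Lambda\ge2$ and $\Lambda|V|\le Q^{t_0}$,
one can construct, in time polynomial in $Q$ and the size of the system, a
population with $|V|\le n\le c_0\Lambda|V|$, with $K$ dividing $n$, and
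with $m\le c_0Q\Lambda(m_0+1)$, such that:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item for every $K$-honest $z$, some partition into $K$ equal classes has
unfairness at most $c_0(\|z\|_*+\Lambda)$;
\item for every set $C$ of size $\kappa n/K$ with $\kappa$ coprime to $K$,
some $R$-admissible $y$ has $\|y\|\le c_0Q\Lambda^2\dev(C)$.
\end{enumerate}
\end{lemma}

The second lemma supplies hard test systems.

\begin{lemma}\label{lem:hard}
Fix positive integers $S,T,K,R$ and let $t_0=2S+2T+3$. A randomized
polynomial time algorithm maps each 3-CNF formula $\Phi(X,Y)$ of
sufficiently large length $L$ to a test system with parameters $(Q,t_0)$
and width $Q^2$, where
\[
Q\ge L,\qquad Q^{2S+2T}\le|V|\le Q^{2S+2T+1},\qquad m_0\le Q^{2S+3}.
\]
With probability at least $0.9$:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item if $\exists X\,\forall Y\,\neg\Phi(X,Y)$, then some $K$-honest $z$
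has $\|z\|_*\le Q^{S+2}$;
\item otherwise, every $R$-admissible $y$ has $\|y\|\ge Q^{2S+T-3}$.
\end{enumerate}
There is also a deterministic map with the same size bounds under which
some $K$-honest $z$ has $\|z\|_*=0$ if $\Phi$ is satisfiable, and the
conclusion of (b) holds if it is not.
\end{lemma}

\noindent\textbf{Proofs:}~See supplement.

\section{Related Work}

\noindent
\textbf{Auditing and Enforcing Fairness.}
Kearns et al.~\cite{KNRW} relate subgroup auditing to weak agnostic
learning, whose proper version is \cnp-hard for conjunctions
\cite{Feldman}. They also learn fair randomized classifiers with the help
of optimization oracles. Their problem is convex, whereas we must put each
person in one class and compare with the best such assignment.
N\v{e}me\v{c}ek et al.~\cite{NKKPM} approach intersectional fairness by
mixed-integer optimization. Davidson and Ravi \cite{DR20} study
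modifications that make a given clustering fairer.

\smallskip\noindent
\textbf{Hardness of Discrepancy.}
Problem~\ref{prob:fd} is a multi-color discrepancy problem for an
implicitly given set system. The closest earlier lower bound is that of
Charikar, Newman and Nikolov \cite{CNN}: for $O(n)$ explicitly listed sets,
it is \cnp-hard to distinguish discrepancy $0$ from $\Omega(\sqrt n)$. An
\cnp{} oracle solves that problem exactly. As in their work, we split
constraints into layers of disjoint sets and amplify violations by a
second moment argument. Giannopoulos et al.~\cite{GKWW} prove that the
discrepancy of a given coloring with respect to boxes is hard to compute
in high dimension. At the second level of the polynomial hierarchy,
Manurangsi \cite{Man} shows that linear discrepancy is hard to approximate
within $9/8-\varepsilon$, and Umans \cite{Umans} obtains polynomial
factors for logic minimization problems.

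\smallskip\noindent
\textbf{Sources of the Techniques.}
Theorem~\ref{thm:upper} runs a standard ellipsoid rounding iteration
\cite{Kha} with an oracle. The lower bound starts from the theorem of
Austrin, Brown-Cohen and H{\aa}stad \cite{ABH}. It uses conflict graphs
\cite{FGLSS} and randomized products \cite{BS}. Bounded integer
combinations of assignments appear in Dinur's work on lattices
\cite{Dinur}, and Lemma~\ref{lem:tables} is a discrete form of the flat
extension argument for moments \cite{CF}. Expressing the intersection
sizes of a symmetric family by polynomials in one variable is familiar
from approximate inclusion--exclusion \cite{LN}. To our knowledge, its use
to merge audits in Lemma~\ref{lem:merge} is new.

\section{Summary and Conclusions}

We asked how well the audit of \cite{DR22} can be passed by a party that
can run it. For sufficiently many equal classes, and unless the polynomial
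hierarchy collapses, the worst-case answer is
$\min\{\sqrt n\cdot\OPT,\sqrt{nm}\}$ up to factors $n^\varepsilon$.
This supports the argument of \cite{DR22} and also marks its limit. An
audit that tolerates the noise of a lottery is passed by a lottery. An
audit that is stricter by a polynomial factor can be impossible to pass
efficiently, even with an exact solver and even when a division exists
whose unfairness is smaller than the tolerance by a factor of almost
$\sqrt n$.

Two questions remain open. One is the threshold for a small number of
equal classes, in particular two. The other is whether the reduction in
Theorem~\ref{thm:main}(ii) can be made deterministic.

\clearpage
\appendix

\begin{center}
\fbox{{\Large\textbf{Supplementary Material}}}
\end{center}

\section{Additional Material for Section~\ref{sec:upper}}

\subsection{Proof of Proposition~\ref{pro:lottery}}

Fix $\vecx$ and $i$. By Hoeffding's inequality for sampling without
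replacement \cite{Hoe}, the count of $\cov(\vecx)$ in $C_i$ is more than
$\sqrt{2nm}$ from its mean with probability at most
$2e^{-4mn/n_i}\le2e^{-4m}n_i/n$. The sum over all $\vecx$ and $i$ is at
most $2^{m+1}e^{-4m}<0.1$. \QED

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $s_\vecx\in\{0,1\}^n$ be the indicator vector of $\cov(\vecx)$. For a
set $C$ let $u_C=\mathbf 1_C-(|C|/n)\mathbf 1$, so that
$\dev(C)=\max_\vecx|s_\vecx^\top u_C|$.

Start with the matrix $A=I/(5n^4)$. While some $\vecx$ has
$s_\vecx^\top A^{-1}s_\vecx>4n$, find one with the oracle and replace $A$ by
\[
\Bigl(1-\frac1{2n}\Bigr)A+\frac1{2n}\,s_\vecx s_\vecx^\top .
\]
The matrix stays positive definite. By the rank-one update formula, its
determinant is multiplied by at least $(1-\frac1{2n})^n\cdot3\ge3/2$. Its
trace is at most $n$, so its determinant is at most 1. The loop therefore
ends after $O(n\log n)$ steps, and all entries have polynomial bit length.

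Now use the oracle, with binary search and self-reduction, to find a
partition $\Pi$ with the prescribed sizes that minimizes
$q(\Pi)=\max_iu_{C_i}^\top Au_{C_i}$. The matrix $A$ is a convex
combination of $I/(5n^4)$ and matrices $s_\vecx s_\vecx^\top$. Comparing
with an optimal partition gives $q(\Pi)\le\max\{\OPT^2,1/(5n^3)\}$. By the
Cauchy--Schwarz inequality,
$(s_\vecx^\top u)^2\le(s_\vecx^\top A^{-1}s_\vecx)(u^\top Au)$ for all $u$.
Hence
\[
\unf(\Pi)^2\le\max\{4n\,\OPT^2,\ 4/(5n^2)\}.
\]
Unfairness is a multiple of $1/n$. So either $\unf(\Pi)=0$ or
$\unf(\Pi)\le2\sqrt n\cdot\OPT$. \QED

\section{Additional Material for Section~\ref{sec:lower}}

For a function $f$ and a subset $U$ of its domain, $f(U)$ denotes
$\sum_{u\in U}f(u)$.

\subsection{Proof of Lemma~\ref{lem:merge}}

\underline{Idea of the construction:}~We first express the test system by
three separate families of sets, called modes. We then multiply the sets
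by a gadget that cancels intersections between different modes.

\medskip\noindent
\textbf{Step 1: three modes.}~Create \emph{nodes} $(v,i)$ for $v\in V$ and
$0\le i\le2\Lambda$. Place each term of $v$ at its own node $(v,i)$ with
$i\ge1$, choosing $i$ so that the sign of the term is $(-1)^i$. Add a dummy
switch that occurs in no monomial and is always 0. Each mode has disjoint
\emph{blocks} of nodes and a list of sets of nodes called \emph{generators}.

\begin{itemize}[leftmargin=*,topsep=2pt]
\item In mode 0, each row gives a block, consisting of the nodes that
carry its terms. Each switch gives a generator, consisting of the nodes
that carry a term in which that switch does not occur.

\item In mode 1, the blocks are the pairs $\{(v,i-1),(v,i)\}$ with $i$ odd.
In mode 2, they are these pairs with $i\ge2$ even. Call $i$ the position
of the pair. In each of the two modes, the union of the pairs at any one
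position is a generator. Also, for each $1\le i'\le2\Lambda$ and each
switch, there is a generator consisting of the mode's pairs for all $v$
such that $(v,i')$ carries a term in which that switch does not occur.
\end{itemize}

There are $O(\Lambda(m_0+1))$ generators, and each block has at most
$\Lambda$ nodes. A \emph{test} is an intersection of one or more
generators of a single mode.

Let $\tilde y$ be any integer function on the nodes, and put
$y_v=\tilde y(v,0)$. We claim that
\begin{equation}\label{eq:modes}
\|y\|\le(1+4\Lambda^2)\max_{\text{tests }U}|\tilde y(U)|.
\end{equation}
Put $e(v,i)=\tilde y(v,i-1)+\tilde y(v,i)$. Telescoping gives
\[
(-1)^{i'}y_v=\tilde y(v,i')-\sum_{i=1}^{i'}(-1)^{i+i'}e(v,i).
\]
Fix $\xi$, and sum this identity over the nodes $(v,i')$ that carry a term
whose monomial is 1 at $\xi$. The left side becomes
$\sum_r\tau_r(\xi)(My)_r$. These nodes form a test of mode 0, namely the
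intersection of the generators of the switches that are 0. For fixed $i$
and $i'$, the sum of the numbers $e(v,i)$ is likewise the value of
$\tilde y$ on a test of mode 1 or 2. This proves~\eqref{eq:modes}.

\medskip\noindent
\textbf{Step 2: the gadget.}~Put $t=3t_0$. Let $G$ be the set of triples
$g=(g_0,g_1,g_2)$ of subsets of $[t]$ that have a common size, denoted by
$|g|$. A \emph{label} is a pair $(l,s)$ with $l\in\{0,1,2\}$ and $s\in[t]$;
we call $l$ its mode. Put $B_{l,s}=\{g:s\in g_l\}$.

By Lagrange interpolation there are rational numbers
$\lambda_0,\dots,\lambda_t$ such that $\sum_h\lambda_hp(h)=p'(0)$ for every
polynomial $p$ of degree at most $t$. Define
\[
\sigma(g)=F\,\lambda_{|g|}\binom{t}{|g|}^{-3},
\]
where $F$ is a positive integer that makes all these values integers.
Taking $p(h)=1$ and $p(h)=h$ gives
\begin{equation}\label{eq:flux}
\sigma(G)=0,\qquad\sum_g|g|\,\sigma(g)=F.
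\end{equation}
Consider at most $t$ distinct labels, of which $k_l$ have mode $l$, and
let $B$ be the intersection of their sets $B_{l,s}$. Among the triples with
$|g|=h$, the fraction lying in $B$ is
\[
p(h)=\prod_{l=0}^2\frac{h(h-1)\cdots(h-k_l+1)}{t(t-1)\cdots(t-k_l+1)} .
\]
Thus $\sigma(B)=Fp'(0)$. If two of the $k_l$ are positive, then $h^2$
divides $p(h)$. Therefore
\begin{equation}\label{eq:mixed}
\sigma(B)=0\quad\text{for at most $t$ labels that involve at least two modes.}
\end{equation}
Set $K_0=F+1$ and fix $K\ge K_0$. Below, $O(\cdot)$ hides factors that
depend only on $t_0$ and $K$.

\medskip\noindent
\textbf{Step 3: the population.}~Let $\sigma^*=\max_g|\sigma(g)|$. For
each node $(v,i)$ and each $g\in G$, create $N(v,i,g)$ identical people of
\emph{type} $(v,i,g)$, where
\[
K^2\sigma^*\le N(v,i,g)<K^2\sigma^*+K,\qquad
N(v,i,g)\equiv-(-1)^i\rho_v\,\sigma(g)\pmod K.
\]
Then $|V|\le n=O(\Lambda|V|)$, and $K$ divides $n$ because $\sigma(G)=0$.

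The blocks of mode 0 inherit the names of the rows. Modes 1 and 2 each
have $\Lambda|V|\le Q^{t_0}$ blocks, so within each of them we can name the
blocks by distinct polynomials of degree less than $t_0$. For
$\gamma\in\mathbb F_Q$, let $H_{l,s,\gamma}$ be the union of the blocks of
mode $l$ whose names take the value $\gamma$ at $s$. For each label
$(l,s)$, each generator $A$ of mode $l$ and each $\gamma$, call
\[
(A\cap H_{l,s,\gamma})\times B_{l,s}
\]
a \emph{basic set} of types with label $(l,s)$. Create one PSV for each
basic set, with value 1 for the people whose type is \emph{outside} it.
Then $m=O(Q\Lambda(m_0+1))$. The complements of the sets $\cov(\vecx)$ are
exactly the intersections of basic sets, so deviations can be computed on
these intersections.

\medskip\noindent
\textbf{Proof of (a).}~Let $z$ be $K$-honest. Put
$\tilde z(v,i)=(-1)^iz_v$ and $W(v,i,g)=\tilde z(v,i)\sigma(g)$. Of the $N$
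people of a type, give $(N+W)/K$ to each of the first $K-1$ classes and
$(N-(K-1)W)/K$ to the last. These are nonnegative integers with sum $N$,
because $W\equiv-N\pmod K$ and $|W|\le K\sigma^*$. The classes have equal
size because $\sigma(G)=0$. In each class, the error on a set of types is
at most the absolute value of $W$ on that set.

An intersection of basic sets is a product $U\times B$, and
$W(U\times B)=\tilde z(U)\sigma(B)$. If no basic set is used, then
$\sigma(B)=\sigma(G)=0$. If $t_0$ distinct labels of one mode are used, the
prescribed values determine a block name. Then $U$ lies in one block and
$|W(U\times B)|=O(\Lambda)$. Otherwise fewer than $t$ labels are used, and
there are three cases.
\begin{itemize}[noitemsep,topsep=2pt]
\item At least two modes occur. Then $\sigma(B)=0$ by~\eqref{eq:mixed}.
\item Only mode 1 or only mode 2 occurs. Then $U$ is a union of disjoint
pairs, and $\tilde z(U)=0$.
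\item Only mode 0 occurs. Then either $U$ is empty, or
$\tilde z(U)=\sum_{r\in H}\tau_r(\xi)(Mz)_r$ for some slice $H$ and some
$\xi$. So $|W(U\times B)|=O(\|z\|_*)$.
\end{itemize}

\medskip\noindent
\textbf{Proof of (b).}~Let $|C|=\kappa n/K$. Let $W(v,i,g)$ be $K$ times
the number of people of type $(v,i,g)$ in $C$, minus $\kappa N(v,i,g)$.
On every intersection of basic sets, $W$ has absolute value at most
$K\dev(C)$. Define
\[
\tilde y(v,i)=\sum_g|g|\,W(v,i,g),\qquad y_v=\tilde y(v,0).
\]
These integers are bounded by a constant $R$ that depends only on $t_0$
and $K$. By~\eqref{eq:flux}, $y_v\equiv\kappa\rho_vF\pmod K$. Since
$0<F<K$ and $\kappa$ is coprime to $K$, the vector $y$ is $R$-admissible.

For each $l$, a triple $g$ lies in exactly $|g|$ of the sets $B_{l,s}$.
Hence, for any test $U$ of mode $l$,
\[
\tilde y(U)=\sum_{s\in[t]}\ \sum_{\gamma\in\mathbb F_Q}
W\bigl((U\cap H_{l,s,\gamma})\times B_{l,s}\bigr).
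\]
Each set on the right is an intersection of basic sets. So
$|\tilde y(U)|\le tQK\dev(C)$, and \eqref{eq:modes} completes the proof.
\QED

\subsection{Decoding Bounded Integer Tables}

Lemma~\ref{lem:merge}(b) yields bounded integers rather than bits. The next
lemma decodes them. The wires of a circuit are its inputs and the outputs
of its gates. A partial assignment to the wires \emph{contradicts} a gate
if it assigns the gate's inputs and output inconsistently.

\begin{lemma}\label{lem:tables}
Let $\Gamma$ be a Boolean circuit of fan-in at most two. Let $R$ be a
positive integer, $d_0=2R+1$ and $d=Rd_0$. Suppose that integers
$\mu(\pi)$, indexed by the assignments $\pi$ to at most $d$ wires, satisfy:
\begin{enumerate}[label=(T\arabic*),leftmargin=*,noitemsep,topsep=2pt]
\item $\mu(\emptyset)\ne0$;
\item if $\pi$ assigns fewer than $d$ wires, then $\mu(\pi)$ is the sum of
$\mu$ over the two extensions of $\pi$ to any one further wire;
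\item $\mu(\pi)=0$ if $\pi$ contradicts a gate;
\item $\sum_{\pi\in\{0,1\}^I}|\mu(\pi)|\le R$ for each set $I$ of at most
$d$ wires.
\end{enumerate}
Then there is a nonzero integer function $\nu$ on inputs $X$, with
$\sum_X|\nu(X)|\le R$, such that for each $\pi$ on at most $d_0$ wires,
$\mu(\pi)$ is the sum of $\nu(X)$ over the $X$ whose computation extends
$\pi$. The function $\nu$ is determined by the values $\mu(\pi)$ for $\pi$
on at most $d_0$ input wires. If $\mu(\pi)=0$ whenever $\pi$ sets the
output to 0, then $\Gamma(X)=1$ whenever $\nu(X)\ne0$.
\end{lemma}

\noindent\textbf{Proof:}~Let $\#(I)$ be the number of $\pi\in\{0,1\}^I$
with $\mu(\pi)\ne0$. By (T2), each nonzero entry has a nonzero extension to
any larger set of at most $d$ wires. So $\#$ is monotone, and
$1\le\#(I)\le R$. Start with $I_0=\emptyset$, and add at most $d_0$ wires
whenever this increases $\#$. After at most $R-1$ steps,
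$\#(I_0\cup I)=\#(I_0)$ for all $I$ with $|I|\le d_0$. All sets considered
have at most $d$ wires.

For such $I$, equality of the counts means that each nonzero entry $\pi$
on $I_0$ has exactly one nonzero extension to $I_0\cup I$, and that there
are no other nonzero entries on $I_0\cup I$. By (T2) the extension has
value $\mu(\pi)$, and the extensions for $I'\subseteq I$ are its
restrictions. So the extensions to single wires define an assignment to
all wires, and its restriction to each $I_0\cup I$ is the nonzero
extension of $\pi$. By (T3) and $d_0\ge3$, this assignment is the
computation on some input $X$. Put $\nu(X)=\mu(\pi)$, and let $\nu$ vanish
on inputs that do not arise in this way. The formula for $\mu$ holds on
$I_0\cup I$, and hence on $I$. The last assertion of the lemma follows by
letting $I$ consist of the output wire.

Finally, the difference of two such functions is nonzero at no more than
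$2R$ points. Any one of these points can be separated from the others by
fixing fewer than $2R$ input bits. So two different functions give
different values $\mu(\pi)$ for some $\pi$ on at most $d_0$ inputs. \QED

\subsection{Proof of Lemma~\ref{lem:hard}}

For $\ell\ge2$ and $w=2^\ell-1$, let $\Had_w\subseteq\mathbb F_2^w$ be the
Hadamard code. Its $w+1$ words are the value tables of the linear
functions on $\mathbb F_2^\ell\setminus\{0\}$. A \emph{Hadamard instance}
is a list $E$ of $w$-tuples of Boolean variables, together with a shift
$h_e\in\mathbb F_2^w$ for each $e\in E$. An assignment $\alpha$ satisfies
$e$ if $\alpha|_e+h_e\in\Had_w$. We use the following consequence of the
theorem of \cite{ABH} that predicates supporting a pairwise independent
subgroup are approximation resistant on a fixed factor graph.

\begin{Fact}[Austrin, Brown-Cohen and H{\aa}stad]\label{fact:abh}
For every $\ell\ge2$ and $\delta>0$ there is a polynomial time map from
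3-CNF formulas to Hadamard instances with $w=2^\ell-1$ as follows. If the
formula is satisfiable, some assignment satisfies at least a fraction
$1-\delta$ of $E$. Otherwise, every assignment satisfies at most a fraction
$(w+1)2^{-w}+\delta$. Formulas that differ only in the signs of their
literals are mapped to the same list $E$.
\end{Fact}

\noindent
\underline{Idea of the construction:}~A long product of parity constraints
has a gap of about $\sqrt N$ on $N$ unknowns, because its terms cancel. A
long product of Hadamard constraints, with one unknown for each possible
shift, has the same gap, because almost all its terms vanish. We multiply
the two in proportions $S$ and $T$. The second encoding is sparse and easy
to corrupt, so we check its Fourier transform, which is dense.

\medskip\noindent
\textbf{Step 1: parameters.}~Choose $w=2^\ell-1$ with
\begin{equation}\label{eq:w}
27^S(2w+2)^T\le2^w,
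\end{equation}
and let $\delta=2^{-w-1}$. In particular $w\ge15$, $w\ge4T+4$ and
$(1-2\delta)^S\ge1/2$. Put $Q=2^{wk}$, where $k$ is chosen as follows. Call
a quantity \emph{small} if it is bounded by a polynomial in $L$ and $k$
that depends only on the fixed constants. The proof uses finitely many
small quantities. We take $k=O(\log L)$ large enough that $k\ge4$ and all
of them, including $L$, are at most $2^k$.

For each $X$, add to $\Phi$ unit clauses that fix the value of $X$, and
call the result $\Phi_X$. These formulas differ only in signs. Apply
Fact~\ref{fact:abh} to them twice, with the same $\delta$.

With arity 3 we get a fixed list $E'$ of triples of variables $\xi$, each
with a parity constraint. Let $\chi_e(\xi)$ be the product of $2\xi_i-1$
over the three entries of $e$. Choose the sign $s_e(X)$ so that $e$ is
satisfied exactly when $s_e(X)\chi_e(\xi)=1$. Let $\bias(X,\xi)$ be the
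average of this product over $E'$. If $\Phi_X$ is satisfiable, some $\xi$
has bias at least $1-2\delta$. Otherwise $|\bias(X,\xi)|\le2\delta=2^{-w}$
for all $\xi$, since complementing $\xi$ negates the bias.

With arity $w$ we get a fixed list $E$ with shifts $h_e(X)$. Let
$\val(X,\alpha)$ be the fraction of $E$ that $\alpha$ satisfies. If $\Phi_X$
is satisfiable, some $\alpha$ has value at least $1-\delta$. Otherwise
every value is at most $(w+2)2^{-w}$.

\medskip\noindent
\textbf{Step 2: random products.}~For each $j\in[Q^{2S}]$ draw $Sk$ members
of $E'$. Let $s_j(X)$ and $\chi_j(\xi)$ be the products of their signs and
of their polynomials. For each $c\in[Q]$ draw $k$ members of $E$. Let
$h_c(X)\in\mathbb F_2^{wk}$ be the concatenation of their shifts. All draws
are uniform and independent.

Introduce a switch $\eta_{e,\phi}$ for each $e\in E$ and
$\phi\in\mathbb F_2^w$. Two pairs $(e,\phi)$ and $(e',\phi')$, possibly
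equal, \emph{conflict} if they give different values to some variable.
For $u\in\mathbb F_2^w$ define
\[
\Acc_{e,u}(\eta)=\sum_{\phi\in u+\Had_w}(1-\eta_{e,\phi})
\prod_{(e',\phi')\text{ conflicting with }(e,\phi)}\eta_{e',\phi'} .
\]
For any Boolean $\eta$, the pairs $(e,\phi)$ whose summand is 1 are free of
conflicts. So there is an assignment $\alpha$ with
\begin{equation}\label{eq:acc}
0\le\Acc_{e,u}(\eta)\le[\alpha|_e+u\in\Had_w]\quad\text{for all }e,u,
\end{equation}
where brackets denote an indicator. Conversely, given $\alpha$, equality
holds on the right if we set $\eta_{e,\phi}=0$ exactly when
$\phi=\alpha|_e$. If all $\eta$ are 1, every $\Acc_{e,u}$ is 0.

For $c\in[Q]$ and $u\in\mathbb F_2^{wk}$, let $\Acc_{c,u}$ be the product
of these polynomials over the $k$ members drawn for $c$, each taken with
the corresponding part of $u$. It has $(2w+2)^k$ signed monomials. Writing
$2\xi_i-1=\xi_i+\xi_i-1$, each $\chi_j$ has $27^{Sk}$ signed monomials.

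\medskip\noindent
\textbf{Step 3: the test system.}~Let $\Omega=[Q]\times\mathbb F_2^{wk}$,
so $|\Omega|=Q^2$. A \emph{site} is a pair $\omega=(j,\vecp)$ with
$j\in[Q^{2S}]$ and $\vecp=(p_1,\dots,p_T)\in\Omega^T$. Write
$p_i=(c_i,u_i)$. Identify the $Q^{2S+2T}$ sites with the vertices of a cube
$\{0,1\}^D$; the dimension $D$ is small. Put
\[
\beta_\omega(X)=s_j(X)\prod_{i=1}^T(-1)^{u_i\cdot h_{c_i}(X)} .
\]
Let $\Gamma_\omega$ be a circuit of small size with
$(-1)^{\Gamma_\omega(X)}=\beta_\omega(X)$. Pad these circuits so that they
have the same set of wires, and the same output wire, which is not an
input. Take $d_0$ and $d$ from Lemma~\ref{lem:tables}. A \emph{selector}
is an assignment $\psi$ to at most $R$ input wires.

Each site $\omega$ has the following unknowns:
\begin{itemize}[noitemsep,topsep=2pt]
\item a \emph{unit}, which has residue 1 (all other unknowns have residue 0);
\item $\mu_\omega(\pi)$ for each assignment $\pi$ to at most $d$ wires;
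\item one unknown for each set $I$ of at most $d$ wires and each sign
function $\epsilon:\{0,1\}^I\to\{\pm1\}$;
\item $f_i^\psi(\omega)$ for each selector $\psi$ and each $0\le i\le T$.
\end{itemize}
Each site also has the following equations. Each equation gives a
\emph{checking row} of $M$, equal to its left side minus its right side.
\begin{enumerate}[label=(E\arabic*),leftmargin=*,topsep=2pt,itemsep=1pt]
\item $\mu_\omega(\emptyset)$ equals $K$ times the unit.
\item Conditions (T2) and (T3) hold for $\Gamma_\omega$. For (T3) we
include a zero row for each $\pi$ that contradicts no gate.
\item The unknown for $(I,\epsilon)$ equals
$\sum_{\pi\in\{0,1\}^I}\epsilon(\pi)\mu_\omega(\pi)$.
\item $\mu_\omega(\pi)=\mu_{\omega'}(\pi)$ for each of the $D$ neighbors
$\omega'$ and each $\pi$ on at most $d_0$ input wires.
\item $f_T^\psi(\omega)=\mu_\omega(\psi,\text{output }0)
-\mu_\omega(\psi,\text{output }1)$.
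\item For $1\le i\le T$,
$f_i^\psi(\omega)=\sum_{u}(-1)^{u_i\cdot u}f_{i-1}^\psi(\omega^{i,u})$,
where $\omega^{i,u}$ is $\omega$ with $u_i$ replaced by $u$.
\end{enumerate}
All sites have the same small set of \emph{kinds} of checking rows, with
one row of each kind. Let $k^*$ be the number of kinds. Introduce a switch
$\zeta_{o,j,i,p}$ for each kind $o$, each $j$, each $i\in[T]$ and each
$p\in\Omega$. The checking row of kind $o$ at the site $(j,\vecp)$ gets the
polynomial $\prod_{i=1}^T\zeta_{o,j,i,p_i}$.

Finally, for each selector $\psi$ and site $\omega=(j,\vecp)$ there is a
\emph{witness row}. Its value is $f_0^\psi(\omega)$ and its polynomial is
$\chi_j(\xi)\prod_{i=1}^T\Acc_{c_i,u_i}(\eta)$. By~\eqref{eq:w}, this
polynomial has at most $Q$ signed monomials.

The switches of the system are all the $\xi$, $\eta$ and $\zeta$. The
number of unknowns and rows per site is small, and so is $m_0/Q^{2S+2}$.
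Each row and each unknown has at most $2Q$ terms. This gives the stated
size bounds. We name the rows in a fixed way that does not depend on the
random draws.

\medskip\noindent
\textbf{Step 4: properties of the draws.}~Let $A(X,\alpha)$ be the number
of $c\in[Q]$ for which $\alpha$ satisfies all $k$ members drawn for $c$,
with shifts $h_c(X)$. Let $\mathcal J$ be the family of sets
\[
\{j:\text{the witness row of }\psi\text{ and }(j,\vecp)\text{ lies in }H\},
\]
over all selectors $\psi$, all $\vecp$ and all slices $H$. It contains
$[Q^{2S}]$. With probability at least $0.9$, the following hold for all
$X$, $\xi$, $\alpha$ and $J\in\mathcal J$:
\begin{align}
&\Bigl|\sum_{j\in J}s_j(X)\chi_j(\xi)-|J|\,\bias(X,\xi)^{Sk}\Bigr|\le2^kQ^S,
\label{eq:p1}\\
&\bigl|A(X,\alpha)-Q\,\val(X,\alpha)^k\bigr|\le2^k\sqrt Q,\label{eq:p2}\\
&A(X,\alpha)\le6(w+2)^k\quad\text{if }\val(X,\alpha)\le(w+2)2^{-w}.
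\label{eq:p3}
\end{align}
Indeed, each instance of \eqref{eq:p1} or \eqref{eq:p2} fails with
probability at most $2e^{-4^k/2}$ \cite{Hoe}. In \eqref{eq:p3} the mean is
at most $(w+2)^k$, so it fails with probability at most $2^{-6(w+2)^k}$
\cite[Theorem 4.4]{MU}. There are at most $(Q+1)^{3t_0}$ slices. Hence the
binary logarithm of the number of events is small, and so at most $2^k$.
A union bound applies. From now on assume \eqref{eq:p1}--\eqref{eq:p3}.

\medskip\noindent
\textbf{Proof of (a).}~Suppose that $\Phi_X$ is unsatisfiable. Set each
unit to 1. Set $\mu_\omega(\pi)=K$ if the computation of $\Gamma_\omega$ on
$X$ extends $\pi$, and $\mu_\omega(\pi)=0$ otherwise. The unknowns in (E3)
are then $\pm K$. Set
\[
f_i^\psi(\omega)=K\,[X\text{ extends }\psi]\;s_j(X)
\prod_{i'\le i}(-1)^{u_{i'}\cdot h_{c_{i'}}(X)}
\prod_{i'>i}[u_{i'}=h_{c_{i'}}(X)] .
\]
This vector $z$ is $K$-honest, and every checking row vanishes on it.

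Fix a slice and a setting of the switches, and take $\alpha$
from~\eqref{eq:acc}. A witness row contributes only if $u_i=h_{c_i}(X)$ and
$c_i$ is counted by $A(X,\alpha)$, for all $i$. Since $k\ge4$, we have
$6(w+2)^k\le(2w+2)^k$. So by \eqref{eq:p3} and \eqref{eq:w}, at most $Q$
values of $\vecp$ contribute. For each such $\vecp$ and each $\psi$,
\eqref{eq:p1} bounds the absolute value of the sum over $j$ by
\[
K\bigl(Q^{2S}2^{-wSk}+2^kQ^S\bigr)=K(1+2^k)Q^S .
\]
The number of selectors is small. Hence $\|z\|_*\le Q^{S+2}$.

\medskip\noindent
\textbf{Proof of (b).}~Suppose that every $\Phi_X$ is satisfiable, and let
$y$ be $R$-admissible. We write $\mu_\omega$ and $f_i^\psi$ for its
coordinates, and $e_o(j,\vecp)$ for the value of the checking row of kind
$o$ at $(j,\vecp)$.

\smallskip
\emph{Few equations fail.} For any kind $o$ and any functions
$g_{j,i}:\Omega\to[-1,1]$,
\begin{equation}\label{eq:box}
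\Bigl|\sum_{j,\vecp}e_o(j,\vecp)\prod_{i=1}^Tg_{j,i}(p_i)\Bigr|\le2^T\|y\| .
\end{equation}
To see this, set all $\eta$ to 1 and the switches $\zeta$ of all other
kinds to 0. What remains is multilinear in the switches of kind $o$, so it
is bounded by $\|y\|$ when they range over $[0,1]$. Splitting each
$g_{j,i}$ into its positive and negative parts gives~\eqref{eq:box}.

If the values $g_{j,i}(p)$ are independent random signs, the sum over
$\vecp$ for a given $j$ has second moment $\|e_o(j,\cdot)\|_2^2$. So for
each $j$ we can choose the signs to make this sum at least
$\|e_o(j,\cdot)\|_2$. Since $|\Omega^T|=Q^{2T}$, we obtain
\[
\sum_j\|e_o(j,\cdot)\|_1\le Q^T\sum_j\|e_o(j,\cdot)\|_2\le2^TQ^T\|y\| .
\]
Call a site \emph{good} if all its equations hold. Row values are
integers, so at most $k^*2^TQ^T\|y\|$ sites are not good.

Join two independent uniform sites by changing the coordinates of the
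first to those of the second in order. Each of the $D+1$ sites on this
walk is uniform. Hence there is a site $\omega_0$ from which all but at most
\[
N^*=(D+1)k^*2^TQ^T\|y\|
\]
sites can be reached by paths that consist of good sites. If
$N^*\ge Q^{2S+2T}$, then $\|y\|\ge Q^{2S+T-1}$ and we are done. Otherwise
$\omega_0$ is good.

\smallskip
\emph{The reachable sites agree on an input.} At a good site, (E1) and
admissibility give (T1), and (E3) and admissibility give (T4). So
Lemma~\ref{lem:tables} applies. By (E4), it gives the same function $\nu$
at all reachable sites. Choose $X$ with $\nu(X)\ne0$, and a selector
$\psi$ that $X$ extends and no other point in the support of $\nu$ extends.
By (E5),
\begin{equation}\label{eq:decoded}
f_T^\psi(\omega)=\nu(X)\beta_\omega(X)\quad\text{at every reachable site.}
\end{equation}

Since $\Phi_X$ is satisfiable, we can choose $\xi$ and $\alpha$ with
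$\bias(X,\xi)\ge1-2\delta$ and $\val(X,\alpha)\ge1-\delta$. Put
$B=\sum_js_j(X)\chi_j(\xi)$ and $A=A(X,\alpha)$. By \eqref{eq:p1} and
\eqref{eq:p2}, $B\ge2^{-k-1}Q^{2S}$ and $A\ge2^{-k-1}Q$. As
$(k+1)(T+1)\le wk$, this gives
\begin{equation}\label{eq:signal}
BA^T\ge Q^{2S+T-1}.
\end{equation}

\emph{The witness rows detect this input.} Take $\eta$ that gives equality
in~\eqref{eq:acc} for $\alpha$. Define two functions on $\Omega$ by
\[
g(c,u)=\Acc_{c,u}(\eta),\qquad
\hat g(c,u)=\frac1Q\sum_{u'}(-1)^{u\cdot u'}g(c,u') .
\]
For each $c$, the function $g(c,\cdot)$ is the indicator of a set of
$(w+1)^k$ points. So $|\hat g|\le(w+1)^k/Q\le1$. For $0\le i\le T$ put
\[
Z_i=\sum_{j,\vecp}\chi_j(\xi)\,f_i^\psi(j,\vecp)
\prod_{i'\le i}\hat g(p_{i'})\prod_{i'>i}g(p_{i'}) .
\]
We first bound $Z_0$, which is the contribution of the witness rows of the
one selector $\psi$. To be able to read this contribution separately, we
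complete the definition of the system with one more switch $\zeta_\psi$ for
each selector, and multiply the polynomial of each witness row of $\psi$ by
$\zeta_\psi$. This adds a small number of switches and no monomials. It
leaves \eqref{eq:box} unchanged, and also the proof of (a), which bounded
each selector separately. Setting $\zeta_\psi=1$ and all other switches
$\zeta$ to 0 gives $|Z_0|\le\|y\|$.

By Fourier inversion, $\sum_u(-1)^{u\cdot u'}\hat g(c,u)=g(c,u')$. So
$Z_i-Z_{i-1}$ is obtained from the formula for $Z_i$ by replacing
$f_i^\psi$ with the value of the corresponding row (E6). Absorbing the sign
$\chi_j(\xi)$ into the first factor, \eqref{eq:box} gives
$|Z_i-Z_{i-1}|\le2^T\|y\|$. Therefore
\begin{equation}\label{eq:zt}
|Z_T|\le(1+T2^T)\|y\| .
\end{equation}

If \eqref{eq:decoded} held at every site, Fourier inversion would give
\[
Z_T=\nu(X)\,B\,\Bigl(\sum_cg(c,h_c(X))\Bigr)^T=\nu(X)BA^T .
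\]
It can fail at no more than $N^*$ sites, by at most $2R$ at each. Using
$(w+1)^{kT}\le Q$, we get
\[
|Z_T-\nu(X)BA^T|\le2RN^*\Bigl(\frac{(w+1)^k}{Q}\Bigr)^T
\le2R(D+1)k^*2^T\,Q\,\|y\| .
\]
Combine this with \eqref{eq:signal}, \eqref{eq:zt} and $|\nu(X)|\ge1$. The
factors other than $Q$ are small, so $Q^{2S+T-1}\le Q^2\|y\|$. This
proves~(b).

\medskip\noindent
\textbf{The deterministic map.}~Keep the same sites, and let every
$\Gamma_\omega$ evaluate $\Phi$ on all its variables. Keep only (E1)--(E4),
with their unknowns and switches, and add the equations $\mu_\omega(\pi)=0$
for all $\pi$ that set the output to 0. No random draws are needed. A
satisfying assignment gives a $K$-honest $z$ with $Mz=0$, as in (a). If
$\Phi$ is unsatisfiable, then by Lemma~\ref{lem:tables} no site is good for
an $R$-admissible $y$. The count of sites that are not good then gives
$Q^{2S+2T}\le k^*2^TQ^T\|y\|$, so $\|y\|\ge Q^{2S+T-1}$. \QED

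\subsection{Proof of Theorem~\ref{thm:main}}

Deciding whether $\exists X\,\forall Y\,\neg\Phi(X,Y)$ for a 3-CNF formula
$\Phi$ is \sigp-complete \cite{Sto}. Given $S$ and $T$, put $t_0=2S+2T+3$
and take $K_0$ from Lemma~\ref{lem:merge}. Fix $K\ge K_0$ and take $R$ and
$c_0$ from the same lemma. Pad $\Phi$ so that $L$ is large compared with
these constants. Apply Lemma~\ref{lem:hard} and then Lemma~\ref{lem:merge},
with $\Lambda=Q^2$. The resulting population has
\[
Q^{2S+2T}\le n\le Q^{2S+2T+4},\qquad m\le Q^{2S+7}.
\]
With probability at least $0.9$ the following holds. If the answer is yes,
then $\OPT\le Q^{S+3}$. If it is no, then $\dev(C)\ge Q^{2S+T-9}$ for every
$C$ of size $\kappa n/K$ with $\kappa$ coprime to $K$. Taking $\kappa=1$
gives $\OPT\ge Q^{2S+T-9}$ in that case.

For (ii), the hypotheses allow us to choose a rational $\lambda$ with
\[
\max\{0,2b-1\}<\lambda<\min\{\theta,2a\}.
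\]
Let $S$ and $T$ grow with $S/(S+T)=\lambda$. Then
\[
\frac{2S+7}{2S+2T}\to\lambda<\theta,\quad
\frac{S+3}{2S+2T}\to\frac\lambda2<a,\quad
\frac{2S+T-9}{2S+2T+4}\to\frac{1+\lambda}2>b .
\]
Fix $S$ and $T$ for which the three fractions satisfy these inequalities.
Then $m\le n^\theta$, yes-instances have $\OPT\le n^a$, and no-instances
have the stated deviation $n^b$.

For (i), use the deterministic map. Satisfiable formulas now give
$\OPT\le c_0Q^2\le Q^3$, and $3/(2S+2T)\to0$. So any rational $\lambda$
with $\max\{0,2b-1\}<\lambda<\theta$ works. \QED

\subsection{Proof of Corollary~\ref{cor:main}}

Apply Theorem~\ref{thm:main}(ii) with
$a=\theta/2-\min\{\theta,\varepsilon\}/4$ and
$b=(1+\theta)/2-\varepsilon/2$. In a yes-instance, the union of $\kappa$ of
the $K$ classes has deviation at most $\kappa n^a$, and so does its
complement. Thus, for large $n$, yes-instances have $\OPT\le n^{\theta/2}$
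and no-instances have $\OPT\ge n^b$, for either choice of class sizes.

On a yes-instance, an algorithm of the excluded kind would return a
partition with unfairness less than $n^b$. One oracle call checks whether
it has done so. This would give
$\sigp\subseteq\mathbf{BPP}^{\mathbf{NP}}\subseteq
\mathbf{P}^{\mathbf{NP}}/\mathrm{poly}$. The Karp--Lipton theorem
\cite{KL}, relativized to an \cnp{} oracle, then collapses the polynomial
hierarchy to its third level. \QED

\end{document}
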